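\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the dependence of exponential decay on the free energy for the Euler--Bernoulli beam with boundary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cantilever beam whose free end is subject to friction and to a force with memory. The scalar kernel is only assumed to be integrable and compatible with the second law. We characterize the kernels for which the total energy decays exponentially for \emph{some} quadratic free energy, and those for which it does so for \emph{every} quadratic free energy of the minimal state. For convex kernels the first property is equivalent to the exponential decay of the kernel. For completely monotone kernels the second is equivalent to a discrete spectrum with summable relaxation times. A positive, decreasing, exponentially decaying kernel may have neither property. The same classification holds for viscoelastic bodies with regular, strictly dissipative scalar kernels.
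\end{abstract}

\section{Introduction}

This paper deals with a cantilever Euler--Bernoulli beam controlled by a force with memory, and with the question of which of its many energies decay exponentially. With the physical constants normalized, the deflection satisfies in $(0,1)\times\R^+$
\begin{equation}\label{beam}
u_{tt}+u_{xxxx}=0,\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,
\end{equation}
and the shear force at the free end is
\begin{equation}\label{control}
u_{xxx}(1,t)=\gamma_0u_t(1,t)+\int_0^\infty\lambda(s)u_t(1,t-s)\dd s,\qquad \gamma_0>0 .
\end{equation}
Throughout the paper the kernel is real and satisfies
\begin{equation}\label{thermo}
\lambda\in L^1(\R^+),\quad\lambda\ne0,\qquad
\rho(\omega):=\int_0^\infty\lambda(s)\cos\omega s\dd s\ge0\quad(\omega\in\R).
\end{equation}
The inequality expresses the second law of thermodynamics. The kernel may be unbounded and may change sign.

Without memory the beam is exponentially stable \cite{CDKP}; for dynamic and hereditary controls see \cite{CM,PK}. Lazzari and Nibbi \cite{LN} studied \eqref{beam}--\eqref{control} for regular kernels with $\lambda'<0$ and $\lambda''\ge0$. They proved that a particular energy decays exponentially if $\lambda''+k_0\lambda'\ge0$ for some $k_0>0$. Following Murakami \cite{Mu}, they also obtained the necessary condition
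\begin{equation}\label{expker}
\int_0^\infty e^{\delta s}|\lambda(s)|\dd s<\infty\quad\text{for some }\delta>0 .
\end{equation}

As they point out, the energy stored in the memory is not determined by the kernel. There is a convex set of free energies, and each gives its own norm, phase space and notion of stability. Fichera \cite{Fi} objected that stability may then depend on a topology which the material does not prescribe; see also \cite{FL}. The decay criteria known to us fix the energy in advance. For the Graffi--Volterra energy we refer to \cite{CP,Pa,CDP}; there \eqref{expker} is not sufficient, even for convex kernels \cite{CP}. For the energy used in \cite{LN} we refer to \cite{DFG,FGP}.

Here we let the free energy range over all quadratic ones and determine when its choice matters. We prove two characterizations.

\begin{itemize}
\item \emph{Some} free energy gives exponential decay if and only if $\rho$ extends holomorphically to a strip $|\Im z|<\delta$ and
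\begin{equation}\label{some}
|\rho(x+iy)|\le C\exp\left(\frac y\pi\int_\R\frac{\log\rho(\omega)}{(\omega-x)^2+y^2}\dd\omega\right),
\qquad x\in\R,\quad0<y<\delta
\end{equation}
(Theorem \ref{thm:some}). The proof constructs the free energy.
\item \emph{Every} free energy of the minimal state gives exponential decay if and only if the Fourier transform of $\lambda$ is meromorphic in $\C$, is of bounded type in the lower half-plane, and its poles $x_k-iy_k$ satisfy
\begin{equation}\label{all}
\sup_{\omega\in\R}\sum_k\frac{y_k}{(\omega-x_k)^2+y_k^2}<\infty
\end{equation}
(Theorem \ref{thm:all}). It is enough to test the minimum free energy, or the maximum one.
\end{itemize}

For convex kernels the first condition reduces to \eqref{expker}. Thus the necessary condition of \cite{LN} becomes sufficient, with no differential inequality, once the energy is suitably chosen. This is false for kernels which are merely positive and decreasing. For completely monotone kernels the second condition says that
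\[
\lambda(s)=\sum_kc_ke^{-s/\tau_k},\qquad\sum_k\tau_k<\infty .
\]
For instance, both $\sum_{k\ge1}2^{-k}e^{-k^2s}$ and $\sum_{k\ge1}2^{-k}e^{-ks}$ satisfy the hypotheses of \cite{LN}. Exponential stability is independent of the free energy of the minimal state for the former, but not for the latter.

The extremal free energies are classical \cite{BO,Go,FG}, and correspond to the extremal storage functions of Willems \cite{Wi}. Their infinite-dimensional theory, and the link between strong stability and pseudocontinuation, have been developed by Arov and his coauthors \cite{AKP,AR}. The estimate which leads to \eqref{some} is a mixing condition for a stationary process with spectral density $\rho$. Its study through Hankel operators and band-limited factors goes back to \cite{HS,IR,Ha}. The second characterization uses the model spaces of \cite{SNF,DSS}.

Section \ref{sec:wp} introduces the free energies and establishes well posedness. Sections \ref{sec:some} and \ref{sec:all} contain the two characterizations. In Section \ref{sec:body} we transfer them to viscoelastic bodies without friction, assuming $\lambda\in W^{2,1}(\R^+)$, $\lambda'(0)<0$ and $\rho>0$.

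\section{Well posedness}\label{sec:wp}

Functions on a half-line are extended by zero. We write $L^2_\pm=L^2(\R^\pm)$, denote the $L^2$ norm by $\|\cdot\|$, and put
\[
\hat g(z)=\int_\R e^{izs}g(s)\dd s,\qquad\widehat{m(D)g}=m\hat g,\qquad m^\#(z)=\overline{m(\bar z)} .
\]
The Hardy spaces of the upper and lower half-planes are $\Ha^p_\pm$. A function $m\in L^\infty(\R)$ belongs to $\Ha^\infty_\pm$ if and only if $m(D)L^2_\pm\subset L^2_\pm$. We shall use inner--outer factorization and the following standard facts (see \cite{Ni}).
\begin{itemize}
\item If $F,G\in\Ha^\infty_+$, $F$ is outer and $|G|\le C|F|$ on $\R$, then $|G|\le C|F|$ in the upper half-plane. Moreover, $F\Ha^2_+$ is dense in $\Ha^2_+$.
\item (Beurling--Lax) A closed subspace of $L^2(\R)$ which is invariant under multiplication by $e^{it\omega}$ for $t\ge0$ either is invariant for all real $t$, or equals $q\Ha^2_+$ with $|q|=1$. If it is a non-zero subspace of $\Ha^2_+$, the latter holds and $q$ is inner.
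\item (Morera) Two bounded holomorphic functions in strips on opposite sides of $\R$, with the same boundary values a.e.\ on $\R$, continue each other.
\end{itemize}

Let $v(t)=u_t(1,t)$ be the velocity of the free end and $f=\lambda*v$ the memory force. The \emph{past history} at time $t$ is $v^t(s)=v(t+s)$, $s<0$, and is taken in $L^2_-$. If the end is held fixed after a history $\eta$, then at time $t$ the history is $T_t\eta=\eta(\cdot+t)$ and the force is
\[
\Lambda\eta(t)=(\lambda*\eta)(t),\qquad t>0 .
\]
The function $\Lambda\eta\in L^2_+$ is the \emph{minimal state} of \cite{DFG,LN}, up to sign. The closed subspace $\N=\ker\Lambda$ is invariant under $T_t$.

The work done on the memory by a velocity $v\in L^2(\R)$ is
\[
W(v)=\Re\int_\R f\bar v\dd t=\frac1{2\pi}\int_\R\rho|\hat v|^2\dd\omega\le\|\lambda\|_{L^1}\|v\|^2 .
\]
By causality $W(v^t)=\Re\int_{-\infty}^tf\bar v\dd s$, and
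\begin{equation}\label{split}
W(\eta+g)=W(\eta)+W(g)+\Re\langle\Lambda\eta,g\rangle,\qquad\eta\in L^2_-,\quad g\in L^2_+ .
\end{equation}

\begin{definition}
A \emph{free energy} is a bounded non-negative quadratic form $\psi$ on $L^2_-$ such that
\begin{equation}\label{diss}
\psi(v^{t_2})-\psi(v^{t_1})\le\Re\int_{t_1}^{t_2}f\bar v\dd t,\qquad v\in L^2(\R),\quad t_1<t_2 .
\end{equation}
It is a \emph{state free energy} if $\psi(\eta)$ depends only on $\Lambda\eta$.
\end{definition}

Inequality \eqref{diss} says that $W(v^t)-\psi(v^t)$ is non-decreasing. Boundedness is no restriction, since \eqref{diss} gives $\psi\le W$ on compactly supported histories. We use complex scalars and Hermitian forms. A real form extends by $\psi(\eta_1+i\eta_2)=\psi(\eta_1)+\psi(\eta_2)$, a Hermitian one restricts to real histories, and both operations preserve \eqref{diss} and decay estimates.

The work $W$ is always a free energy. For the kernels of \cite{LN}, two other examples are the Graffi--Volterra functional and the state functional used there:
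\[
-\frac12\int_0^\infty\lambda'(s)\Big|\int_{-s}^0\eta\Big|^2\dd s,\qquad
-\frac12\int_0^\infty\frac{|(\Lambda\eta)'(s)|^2}{\lambda'(s)}\dd s .
\]
The \emph{minimum} and \emph{maximum} state free energies are
\begin{equation}\label{extreme}
\psi_m(\eta)=\sup_{g\in L^2_+}\big\{-W(g)-\Re\langle\Lambda\eta,g\rangle\big\},\qquad
\psi_M(\eta)=\inf_{\xi\in\N}W(\eta+\xi).
\end{equation}
We denote by $r_\psi(t)$ the least constant such that
\[
\psi(T_t\eta)\le r_\psi(t)\psi(\eta),\qquad\eta\in L^2_- .
\]
By \eqref{diss}, $r_\psi\le1$. Finally, whenever
\begin{equation}\label{log}
\int_\R\frac{\log\rho(\omega)}{1+\omega^2}\dd\omega>-\infty,
\end{equation}
we let $H\in\Ha^\infty_+$ be an outer function with $|H|^2=\rho$ on $\R$. The exponential in \eqref{some} is then $|H(x+iy)|^2$. Since $\rho\not\equiv0$, condition \eqref{some} implies \eqref{log}.

The next proposition collects essentially known facts \cite{Go,FG,Wi} in the generality we need.

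\begin{proposition}\label{prop:free}
{\rm(a)} $\psi_m$ is a state free energy, every free energy satisfies $\psi_m\le\psi\le W$, and
\begin{equation}\label{force}
\|\Lambda\eta\|^2\le4\|\lambda\|_{L^1}\psi_m(\eta).
\end{equation}

{\rm(b)} If $\psi$ is a free energy, then $\psi^\flat(\eta)=\inf_{\xi\in\N}\psi(\eta+\xi)$ is a state free energy and $r_{\psi^\flat}\le r_\psi$. In particular, $\psi_M$ is the largest state free energy.

{\rm(c)} If \eqref{log} holds, then $\psi_m(\eta)=\int_0^\infty|H(D)\eta|^2\dd s$. Otherwise $\psi_m=W$ and $\N=\{0\}$.
\end{proposition}

\begin{proof}
(a) By \eqref{split},
\begin{equation}\label{proj}
\psi_m(\eta)=W(\eta)-\inf_{g\in L^2_+}W(\eta+g).
\end{equation}
This is the squared norm of the projection of $\rho^{1/2}(D)\eta$ on the closure of $\rho^{1/2}(D)L^2_+$, so it is a bounded quadratic form. The difference $W(v^t)-\psi_m(v^t)$ is the infimum of $W$ over the velocities which agree with $v$ up to time $t$, and is therefore non-decreasing. By \eqref{extreme}, $\psi_m(\eta)$ depends only on $\Lambda\eta$.

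Take $v=\eta+g$ in \eqref{diss}. With $t_2=0$ and $t_1\to-\infty$ we get $\psi\le W$. With $t_1=0$ and $t_2\to\infty$ we get $\psi\ge\psi_m$. The choice $g=-\Lambda\eta/(2\|\lambda\|_{L^1})$ in \eqref{extreme} gives \eqref{force}.

(b) The squared distance from a subspace in a Hilbert seminorm is a quadratic form. Adding $\xi\in\N$ to $v^{t_1}$ leaves $f$ unchanged after $t_1$ and adds $T_{t_2-t_1}\xi\in\N$ to $v^{t_2}$. Taking the infimum over $\xi$ gives \eqref{diss} for $\psi^\flat$. Likewise, $\psi^\flat(T_t\eta)\le\psi(T_t(\eta+\xi))\le r_\psi(t)\psi(\eta+\xi)$.

(c) Under \eqref{log} we have $W(\eta+g)=\|H(D)\eta+H(D)g\|^2$, and $H(D)L^2_+$ is dense in $L^2_+$. The formula follows from \eqref{proj}.

If the closure of $\rho^{1/2}\Ha^2_+$ equals $q\Ha^2_+$, then $\rho^{1/2}/|\omega+i|$ is the modulus of a non-zero Hardy function, and \eqref{log} holds. So if \eqref{log} fails, this closure is invariant under all $e^{it\omega}$ and contains $\rho^{1/2}L^2$. Hence $\psi_m=W$. For $\eta\in\N$, the function $\hat\eta\in\Ha^2_-$ then vanishes on an interval where $\rho>0$, and so $\eta=0$.
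\end{proof}

We turn to the beam. Let
\[
X=\{(u_0,u_1)\in H^2(0,1)\times L^2(0,1):u_0(0)=u_0'(0)=0\},\qquad
E_0=\frac12\int_0^1\big(|u_t|^2+|u_{xx}|^2\big)\dd x .
\]
Consider first \eqref{beam} with $u_{xxx}(1,t)=\gamma_0v(t)+g(t)$, where $g$ is given. For $g=0$ this problem generates an exponentially stable contraction semigroup on $X$ \cite{CDKP}. For data in the domain of its generator and $g\in C_c^\infty(0,\infty)$, a strong solution is obtained by subtracting $g(t)\ell(x)$, where $\ell$ is a polynomial with $\ell(0)=\ell'(0)=\ell(1)=\ell''(1)=0$ and $\ell'''(1)=1$. Integration by parts gives
\begin{equation}\label{balance}
E_0(t)+\gamma_0\int_0^t|v|^2\dd s=E_0(0)-\Re\int_0^tg\bar v\dd s,
\end{equation}
whence
\begin{equation}\label{apriori}
E_0(t)+\frac{\gamma_0}2\int_0^t|v|^2\dd s\le E_0(0)+\frac1{2\gamma_0}\int_0^t|g|^2\dd s .
\end{equation}
The solution, its trace $v$ and both relations extend by continuity to data in $X$ and $g\in L^2_{\rm loc}[0,\infty)$. Solutions are understood in this sense.

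We call \emph{problem $P$} the system \eqref{beam}--\eqref{control} with data $(u_0,u_1)\in X$ and $v^0=\eta\in L^2_-$. We call \emph{problem $P_h$} the same system with a given force $h(t)$ added to the right-hand side of \eqref{control}. The total energy associated with $\psi$ is
\[
E_\psi(t)=E_0(t)+\psi(v^t).
\]

\begin{theorem}
For $h\in L^2_{\rm loc}[0,\infty)$, problem $P_h$ has a unique solution with $(u,u_t)\in C([0,\infty);X)$ and $v\in L^2_{\rm loc}[0,\infty)$. For every free energy and $0\le t_1<t_2$,
\begin{equation}\label{energy}
E_\psi(t_2)+\gamma_0\int_{t_1}^{t_2}|v|^2\dd t\le E_\psi(t_1)-\Re\int_{t_1}^{t_2}h\bar v\dd t .
\end{equation}
\end{theorem}

\begin{proof}
Map $\tilde v\in L^2(0,t_0)$ to the trace $v$ produced by $g=\Lambda\eta+\lambda*\tilde v+h$. By \eqref{apriori}, this map has Lipschitz constant at most $\gamma_0^{-1}\int_0^{t_0}|\lambda|$. It is a contraction for a small $t_0$ independent of the data, and the construction can be restarted from the history $v^{t_0}$. Adding \eqref{diss} and \eqref{balance} yields \eqref{energy}.
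\end{proof}

Thus problem $P$ defines a contraction semigroup on the completion of $X\times L^2_-$, modulo null vectors, for the seminorm $E_\psi^{1/2}$. The solutions do not depend on $\psi$, but this space does.

\section{Exponential decay}\label{sec:some}

\begin{definition}
The energy $E_\psi$ \emph{decays exponentially} if there are $c_1,c_2>0$ such that
\[
E_\psi(t)\le c_2e^{-c_1t}E_\psi(0)
\]
for all solutions of problem $P$. The free energy $\psi$ \emph{relaxes with rate} $\delta>0$ if $r_\psi(t)\le Ce^{-2\delta t}$ for some $C$. It \emph{relaxes exponentially} if it does so with some rate.
\end{definition}

We first show that the two notions agree, using two elementary remarks. If $e,b\ge0$, $e$ is locally integrable and $e(t+\tau)\le\frac12e(t)+b(t)$ for $t\ge0$, then integration over bounded intervals gives
\begin{equation}\label{sum}
\int_0^\infty e\dd t\le2\int_0^\tau e\dd t+2\int_0^\infty b\dd t .
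\end{equation}
Secondly, suppose that a non-increasing energy $e$ of an autonomous evolution satisfies $\int_0^\infty e\le Ce(0)$ for all data. Then $e(t+2C)\le\frac12e(t)$, so $e$ decays exponentially (Datko's argument).

\begin{proposition}\label{prop:red}
$E_\psi$ decays exponentially if and only if $\psi$ relaxes exponentially.
\end{proposition}

\begin{proof}
Let $\psi$ relax exponentially. By \eqref{energy} and \eqref{force},
\[
\int_0^\infty\big(|v|^2+|f|^2\big)\dd t\le CE_\psi(0).
\]
Choose $\tau$ so that $r_\psi(\tau)\le\frac14$ and the beam without memory retains at most a quarter of its energy after time $\tau$. On $I=(t,t+\tau)$, split $u$ into the motion without memory and the response to $f$ from rest. Also write $v^{t+\tau}=T_\tau v^t+(\one_Iv)^{t+\tau}$. From \eqref{apriori} and $\psi\le W$ we obtain
\[
E_\psi(t+\tau)\le\frac12E_\psi(t)+C\int_I\big(|v|^2+|f|^2\big)\dd s .
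\]
By \eqref{sum}, $\int_0^\infty E_\psi\le CE_\psi(0)$, and the decay follows.

Conversely, choose $\tau$ with $E_\psi(\tau)\le\frac14E_\psi(0)$ for all solutions of problem $P$. For $h=-\Lambda\eta$ and data $(0,0,\eta)$, the solution of problem $P_h$ is $u=0$, $v^t=T_t\eta$. On $I$, split it into a solution of problem $P$ and the response to $h$ from zero data and zero history. By \eqref{energy}, the energy of the latter is at most $(4\gamma_0)^{-1}\int_I|h|^2$. Therefore
\[
\psi(T_{t+\tau}\eta)\le\frac12\psi(T_t\eta)+C\int_I|\Lambda\eta|^2\dd s .
\]
Now \eqref{sum} and \eqref{force} give $\int_0^\infty\psi(T_t\eta)\dd t\le C\psi(\eta)$.
\end{proof}

Let $S_\delta=\{0<\Im z<\delta\}$. We write $\phi\in\Ha^\infty(S_\delta)$ if $\phi$ is the boundary value on $\R$ of a bounded holomorphic function in $S_\delta$. For $\phi\in L^\infty(\R)$ and $t\ge0$, Nehari's theorem \cite{Ni}, after taking adjoints, states that
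\begin{equation}\label{nehari}
d_\phi(t):=\operatorname{dist}_{L^\infty}\big(e^{it\omega}\phi,\Ha^\infty_+\big)
=\sup\big\{\|\one_{(t,\infty)}\bar\phi(D)\zeta\|:\zeta\in L^2_-,\ \|\zeta\|=1\big\}.
\end{equation}

\begin{lemma}\label{lem:strip}
If $\phi\in\Ha^\infty(S_\delta)$ is bounded there by $M$, then
\begin{equation}\label{weight}
\|e^{\delta s}\bar\phi(D)g\|\le M\|e^{\delta s}g\|,\qquad g\in L^2(\R),
\end{equation}
and $d_\phi(t)\le Me^{-\delta t}$. Conversely, if $d_\phi(t)\le Ce^{-\delta t}$, then $\phi\in\Ha^\infty(S_{\delta'})$ for $0<\delta'<\delta$.
\end{lemma}

\begin{proof}
Suppose that the right-hand side of \eqref{weight} is finite. Then $\phi^\#\hat g$ is holomorphic in $-S_\delta$, with bounded $L^2$ norms on horizontal lines. By the Paley--Wiener theorem for a strip, it is the transform of $\bar\phi(D)g$. Plancherel's identity on $\Im z=-\delta'$, with $\delta'\uparrow\delta$, gives \eqref{weight}. The bound on $d_\phi$ follows from \eqref{nehari}.

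For the converse, choose $g_n\in e^{-in\omega}\Ha^\infty_+$ with $\|\phi-g_n\|_\infty\le2Ce^{-\delta n}$. Then
\[
|g_{n+1}(z)-g_n(z)|\le4Ce^{-\delta n}e^{(n+1)\Im z},\qquad\Im z>0 .
\]
Hence $g_n$ converges uniformly in $S_{\delta'}$ to a bounded extension of $\phi$.
\end{proof}

The next lemma shows that a part of $\rho$ comparable with the whole comes from a memory of finite duration. The linear system in its proof is a smoothed version of the one in \cite{AAK}, and the algebra is that of \cite{Sj}.

\begin{lemma}\label{lem:finite}
Assume \eqref{log} and $\phi:=\bar H/H\in\Ha^\infty(S_\delta)$. Then there are $a>0$ and an outer function $F\in\Ha^\infty_+$ such that
\[
e^{ia\omega}\bar F\in\Ha^\infty_+,\qquad\tfrac14|H|\le|F|\le\tfrac34|H|\quad\text{a.e.\ on }\R .
\]
\end{lemma}

\begin{proof}
The spectrum of $m\in L^\infty$ is the support of the distribution whose transform is $m$. It lies in $[-n,\infty)$ if and only if $e^{in\omega}m\in\Ha^\infty_+$.

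Fix a real even $\theta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\theta(s-j)=1$, and put
\[
\Delta_jm(x)=\frac1{2\pi}\int_\R e^{ij(x-\omega)}\hat\theta(x-\omega)m(\omega)\dd\omega .
\]
This operator multiplies the inverse transform of $m$ by $\theta(\cdot-j)$, and $\|\Delta_jm\|_\infty\le c\|m\|_\infty$. Let $\A$ be the Banach space of $m\in L^\infty$ with
\[
\|m\|_\A=\sum_j\|\Delta_jm\|_\infty<\infty .
\]
For $m\in\A$ we have $m=\sum_j\Delta_jm$ and $\|m\|_\infty\le\|m\|_\A=\|\bar m\|_\A$. If the spectrum of $m$ lies in an interval of length $4$, at most six of the $\Delta_jm$ are non-zero, so $\|m\|_\A\le6c\|m\|_\infty$. Applying this to $\Delta_jm_1\Delta_lm_2$ and to $\Delta_jm$, we find
\[
\|m_1m_2\|_\A\le6c\|m_1\|_\A\|m_2\|_\A,\qquad\|\Pi m\|_\A\le6c\|m\|_\A,
\]
where $\Pi m=\sum_{j\le-1}\Delta_jm$. The spectrum of $\Pi m$ lies in $(-\infty,0]$, and that of $m-\Pi m$ in $[-1,\infty)$.

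Moving the integral which defines $\Delta_j\phi$ to $\Im\omega=\delta/2$ gives $\|\Delta_j\phi\|_\infty\le Ce^{j\delta/2}$. Hence $\kappa=\sum_{j\le-n}\Delta_j\phi$ tends to zero in $\A$ as $n\to\infty$, while $\phi-\kappa$ has spectrum in $[-n,\infty)$. For large $n\ge1$, the contraction principle gives $p,q\in\A$ with
\[
\bar p=1+\Pi(q\kappa),\qquad\bar q=\Pi(p\kappa),\qquad\|p-1\|_\A+\|q\|_\A\le\tfrac12 .
\]
These equations show that $p,q\in\Ha^\infty_+$.

Set $G=\bar p-q\phi$. Since $|\phi|=1$, we have $\frac12\le|G|\le\frac32$ and $\phi\bar G=p\phi-\bar q$. Thus
\[
G=1-\big(q\kappa-\Pi(q\kappa)\big)-q(\phi-\kappa),\qquad
\phi\bar G=\big(p\kappa-\Pi(p\kappa)\big)+p(\phi-\kappa).
\]
It follows that $e^{in\omega}G$ and $e^{in\omega}\phi\bar G$ both belong to $\Ha^\infty_+$. Factor $\frac12e^{in\omega}GH=VF$, with $V$ inner and $F$ outer. Then $F$ has the required modulus, and
\[
e^{2in\omega}\bar F=\tfrac12V\,\big(e^{in\omega}\phi\bar G\big)H\in\Ha^\infty_+ .
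\]
We take $a=2n$.
\end{proof}

We can now prove the first characterization.

\begin{theorem}\label{thm:some}
Let $\gamma_0>0$ and assume \eqref{thermo}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $E_\psi$ decays exponentially for some state free energy $\psi$.
\item[\rm(ii)] $E_\psi$ decays exponentially for some free energy $\psi$.
\item[\rm(iii)] For some $C,\delta>0$, $\psi_m(T_t\eta)\le Ce^{-2\delta t}W(\eta)$ for all $\eta\in L^2_-$ and $t\ge0$.
\item[\rm(iv)] For some $C,\delta>0$, $\rho$ extends holomorphically to $|\Im z|<\delta$ and satisfies \eqref{some}.
\end{enumerate}
If {\rm(iv)} holds with a given $\delta$, some state free energy relaxes with rate $\delta$. If some free energy relaxes with rate $\delta$, then {\rm(iv)} holds in every narrower strip.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), $\psi$ relaxes with some rate $\delta$ by Proposition \ref{prop:red}. Since $\psi_m\le\psi\le W$, (iii) holds with the same $\delta$.

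Assume (iii). As $W(T_t\eta)=W(\eta)$, we have $\psi_m\ne W$, so \eqref{log} holds. Let $\phi=\bar H/H$. The functions $\zeta=\bar H(D)\eta$ are dense in $L^2_-$, and
\[
\|\zeta\|^2=W(\eta),\qquad\psi_m(T_t\eta)=\|\one_{(t,\infty)}\bar\phi(D)\zeta\|^2 .
\]
By \eqref{nehari} and Lemma \ref{lem:strip}, $\phi\in\Ha^\infty(S_{\delta'})$ for $\delta'<\delta$. So $\rho=\phi H^2$ has a bounded extension to $S_{\delta'}$ with $|\rho|\le C|H|^2$. Since $\rho$ is real and continuous on $\R$, reflection gives (iv).

Assume (iv). Then \eqref{log} holds and $\phi=\rho/H^2\in\Ha^\infty(S_\delta)$. Take $a$ and $F$ from Lemma \ref{lem:finite}. Let $K_1=e^{ia\omega}\bar F$, and let $K_2$ be outer with $|K_2|^2=\rho-|F|^2\ge\frac7{16}\rho$. Then
\begin{equation}\label{channels}
K_1,K_2\in\Ha^\infty_+,\qquad|K_1|^2+|K_2|^2=\rho\quad\text{on }\R .
\end{equation}
For $\eta\in L^2_-$ put $g_j=K_j(D)\eta$, and define
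\begin{equation}\label{newenergy}
\psi(\eta)=\int_\R\min\{1,e^{2\delta s}\}\big(|g_1(s)|^2+|g_2(s)|^2\big)\dd s .
\end{equation}
By \eqref{channels}, the same integral without the weight equals $W(\eta)$, and the operators $K_j(D)$ are causal. Hence, for $v\in L^2(\R)$,
\[
W(v^t)-\psi(v^t)=\int_{-\infty}^t\big(1-e^{-2\delta(t-s)}\big)\big(|K_1(D)v|^2+|K_2(D)v|^2\big)(s)\dd s .
\]
This is non-decreasing in $t$, so $\psi$ is a free energy.

To estimate its relaxation, we control $g_2$ by $g_1$. We have $g_2=\bar Q(D)g_1$, where
\[
Q=\frac{\bar K_2}{\bar K_1}=\frac{e^{ia\omega}(\phi H^2-F\bar F)}{K_2F}
=e^{ia\omega}\phi\,\frac H{K_2}\,\frac HF-\frac{K_1}{K_2}.
\]
The last three quotients are bounded on $\R$ and have outer denominators, so they belong to $\Ha^\infty_+$. Therefore $Q\in\Ha^\infty(S_\delta)$, and \eqref{weight} gives $\|e^{\delta s}g_2\|\le M\|e^{\delta s}g_1\|$ for a constant $M$.

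On the other hand $\bar F\in\Ha^\infty_-$, so $g_1$ vanishes for $s>a$. Thus $\|e^{\delta s}g_1\|^2\le e^{2\delta a}\psi(\eta)$. Combining the two estimates,
\[
\psi(T_t\eta)\le\int_\R e^{2\delta(s-t)}\big(|g_1|^2+|g_2|^2\big)\dd s\le(1+M^2)e^{2\delta a}e^{-2\delta t}\psi(\eta).
\]
By Proposition \ref{prop:free}(b), the state free energy $\psi^\flat$ also relaxes with rate $\delta$. Proposition \ref{prop:red} yields (i). The assertions on the rates have been obtained along the way.
\end{proof}

For convex kernels, which automatically have $\rho\ge0$, the criterion is simple.

\begin{corollary}\label{cor:convex}
Let $\lambda\in L^1(\R^+)$ be convex and non-zero. Then $E_\psi$ decays exponentially for some state free energy if and only if \eqref{expker} holds.
\end{corollary}

\begin{proof}
The kernel is non-negative, and $\rho$ is the transform of $\frac12\lambda(|s|)$. A finite positive measure whose transform is holomorphic near $0$ has an exponential moment \cite[Chapter 7]{Lu}. So (iv) implies \eqref{expker}.

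Conversely, assume \eqref{expker}. Then $\rho$ is holomorphic in $|\Im z|<\delta$, and bounded and continuous in the closed strip. In terms of the positive measure $\nu=\lambda''$ on $(0,\infty)$,
\[
\lambda(s)=\int(r-s)_+\,\nu(\mathrm dr),\qquad\rho(z)=\int\frac{1-\cos rz}{z^2}\,\nu(\mathrm dr).
\]
Choose $0<a<b$ with $\nu_0=\nu([a,b])>0$, and consider the function
\[
G(z)=\int_{[a,b]}\frac{1-e^{irz}}z\,\nu(\mathrm dr)\in\Ha^\infty_+ .
\]
On $\R$ the Cauchy--Schwarz inequality gives $|G|^2\le2\nu_0\rho$. On $\Im z=\delta$ we have $|zG(z)|\ge\nu_0(1-e^{-a\delta})$. Hence \eqref{log} holds, and $|H(z)|^2\ge c|z|^{-2}$ on $\Im z=\delta$.

Write $\rho=\rho_1+\rho_2$, according as $r\le b$ or $r>b$. By \eqref{expker} and Fubini's theorem, $\int_{(b,\infty)}e^{\delta r}\nu(\mathrm dr)<\infty$. So $|\rho_2(z)|\le C|z|^{-2}$ on $\Im z=\delta$. The function $\rho_1$ is the cosine transform of an integrable function supported in $[0,b]$, and $0\le\rho_1\le\rho$ on $\R$. So $e^{ibz}\rho_1\in\Ha^\infty_+$, and $|e^{ibz}\rho_1(z)|\le|H(z)|^2$. Together these bounds give $|\rho|\le C|H|^2$ on $\Im z=\delta$.

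Finally, let $H_\varepsilon$ be outer with $|H_\varepsilon|^2=\rho+\varepsilon$. The function $\rho/H_\varepsilon^2$ is bounded in $S_\delta$, and its boundary values are bounded by $\max\{1,C\}$. The same bound therefore holds inside. Letting $\varepsilon\downarrow0$ gives \eqref{some}.
\end{proof}

We end the section by showing that convexity cannot be replaced by monotonicity. The kernel $e^{-s^2}$ already shows this, because it violates \eqref{log} and has $W$ as its only free energy. The obstruction persists when \eqref{log} holds.

\begin{proposition}
The kernel
\[
\lambda(s)=(1+s)e^{-s}+\frac12e^{-s^2}\sum_{n\ge1}8^{-n}\cos(2^ns)
\]
is positive, strictly decreasing and of class $C^2$, with $\lambda,\lambda',\lambda''=O(e^{-s/2})$. It satisfies $\rho>0$ and \eqref{log}. Nevertheless, $E_\psi$ does not decay exponentially for any free energy.
\end{proposition}

\begin{proof}
The series can be differentiated twice. The first term of $\lambda$ has derivative $-se^{-s}$, and the derivative of the second is bounded in modulus by $\frac9{14}se^{-s^2}<se^{-s}$ for $s>0$. This proves the assertions on $\lambda$. Next,
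\[
\rho(z)=\frac2{(1+z^2)^2}+\frac{\sqrt\pi}8\sum_{n\ge1}8^{-n}\Big(e^{-(z-2^n)^2/4}+e^{-(z+2^n)^2/4}\Big).
\]
On $\R$ we thus have $2(1+\omega^2)^{-2}\le\rho(\omega)\le C(1+|\omega|)^{-3}$.

Put $\rho_n(z)=8^n\rho(2^n+z)$. Then $\rho_n(z)\to\frac{\sqrt\pi}8e^{-z^2/4}$ pointwise, and $\rho_n(\omega)\le C(1+|\omega|)^3$ on $\R$. For a fixed small $y>0$, condition \eqref{some} would give
\[
\log|\rho_n(iy)|\le\log C+\frac y\pi\int_\R\frac{\log\rho_n(\omega)}{\omega^2+y^2}\dd\omega .
\]
The left-hand side has a finite limit. By Fatou's lemma the right-hand side tends to $-\infty$, since $\int_\R\omega^2(\omega^2+y^2)^{-1}\dd\omega=\infty$. Hence condition (iv) of Theorem \ref{thm:some} fails.
\end{proof}

\section{Independence of the free energy}\label{sec:all}

Since $r_W\equiv1$, exponential decay never holds for all free energies of the history. We therefore consider state free energies. Let $\K$ be the closure of the range of $\Lambda$ in $L^2_+$, and put
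\[
r(t)=\sup\Big\{\int_t^\infty|g|^2\dd s:g\in\K,\ \|g\|=1\Big\}.
\]
This quantity is determined by the forces measured in relaxation experiments and involves no free energy.

Let $Jg(s)=\overline{g(-s)}$, so that $\widehat{Jg}=\overline{\hat g}$ on $\R$. For $m\in L^\infty$, the Hankel operator $\Gamma_m=\one_{\R^+}m(D):L^2_-\to L^2_+$ satisfies $\Gamma_m^*=J\Gamma_mJ$. Hence
\begin{equation}\label{range}
\overline{\operatorname{ran}\Gamma_m}=L^2_+\ominus J\ker\Gamma_m .
\end{equation}
Taking $m=\hat\lambda$ gives $\K=L^2_+\ominus J\N$. The space $J\N$ is invariant under the right translations $U_t$ of $L^2_+$. If $\N\ne\{0\}$, the Beurling--Lax theorem therefore provides an inner function $\Theta$ with
\begin{equation}\label{theta}
\widehat{J\N}=\Theta\Ha^2_+,\qquad\widehat\N=\bar\Theta\Ha^2_- .
\end{equation}
In this case $\Theta(D)$ maps $L^2_-$ isometrically onto $L^2_-\oplus\K$, and \eqref{nehari} yields
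\begin{equation}\label{rtheta}
r(t)^{1/2}=d_{\bar\Theta}(t)=\inf_{G\in\Ha^\infty_+}\|e^{it\omega}-\Theta G\|_\infty .
\end{equation}
If $\N=\{0\}$, then $r\equiv1$.

The norms defined by different free energies need not be equivalent, so the inequalities $\psi_m\le\psi\le\psi_M$ do not compare their relaxation. Even so, the two extreme energies are always the slowest.

\begin{proposition}\label{prop:slow}
For every state free energy $\psi$ and every $t\ge0$,
\[
r_\psi(t)\le r_{\psi_m}(t)=r_{\psi_M}(t)=r(t).
\]
\end{proposition}

\begin{proof}
If \eqref{log} fails, all these quantities equal $1$ by Proposition \ref{prop:free}. Assume \eqref{log}.

We have $\psi_m(T_t\eta)=\int_t^\infty|\Gamma_H\eta|^2\dd s$. By \eqref{extreme} and \eqref{force}, $\ker\Gamma_H=\N$. By \eqref{range}, the range of $\Gamma_H$ is dense in $\K$. Thus $r_{\psi_m}=r$.

Since $H$ is outer, \eqref{theta} shows that $\bar H(D)$ maps each of $L^2_-$ and $\N$ onto a dense subspace of itself. Let $P_\K$ be the orthogonal projection on $\K$ and $g=P_\K J\bar H(D)\eta$. These vectors are dense in $\K$. From $W(\eta)=\|\bar H(D)\eta\|^2$ and $JT_t=U_tJ$ we get
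\[
\psi_M(\eta)=\|g\|^2,\qquad\psi_M(T_t\eta)=\|P_\K U_tg\|^2 .
\]
The adjoint of $P_\K U_t|_\K$ is the left translation on $\K$, whose squared norm is $r(t)$. Thus $r_{\psi_M}=r$.

Now let $\psi$ be any state free energy. We claim that
\begin{equation}\label{vn}
\psi(\bar b(D)\eta)\le\|b\|_\infty^2\,\psi(\eta),\qquad b\in\Ha^\infty_+ .
\end{equation}
The operators $T_t$ induce a strongly continuous contraction semigroup on the Hilbert space defined by $\psi$. By Sz.-Nagy's theorem, such a semigroup is the compression of a unitary group \cite[Chapter I]{SNF}. If $b=\hat k$ with $k\in L^1(\R^+)$, then $\bar b(D)=\int_0^\infty\bar k(t)T_t\dd t$, and \eqref{vn} follows from the spectral theorem.

For general $b$, set $b_n(z)=b(z+i/n)(1-iz/n)^{-2}$. Both $b_n$ and $b_n'$ belong to $\Ha^2_+$, so $b_n$ is of the preceding form. Also $\|b_n\|_\infty\le\|b\|_\infty$ and $b_n\to b$ a.e. Hence $\bar b_n(D)\eta\to\bar b(D)\eta$ in $L^2$, which proves \eqref{vn}.

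If $\N=\{0\}$, the inequality $r_\psi\le r$ is trivial. Otherwise take $b=e^{it\omega}-\Theta G$ with $G\in\Ha^\infty_+$. By \eqref{theta}, $\bar b(D)\eta-T_t\eta\in\N$, so $\psi(T_t\eta)=\psi(\bar b(D)\eta)$. Now \eqref{vn} and \eqref{rtheta} give $r_\psi(t)\le r(t)$.
\end{proof}

A meromorphic function is of \emph{bounded type} in a half-plane if it is there a quotient of two bounded holomorphic functions. Its relation with the condition $\N\ne\{0\}$ is that of \cite{DSS}. Inner functions with bounded derivative, which appear in the next proof, are studied in \cite{Dy}.

\begin{theorem}\label{thm:all}
Let $\gamma_0>0$ and assume \eqref{thermo}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $E_\psi$ decays exponentially for every state free energy $\psi$.
\item[\rm(ii)] $E_{\psi_m}$ decays exponentially.
\item[\rm(iii)] $E_{\psi_M}$ decays exponentially.
\item[\rm(iv)] $\hat\lambda$ extends meromorphically to $\C$, is of bounded type in the lower half-plane, and its poles $x_k-iy_k$, repeated according to multiplicity, satisfy \eqref{all}.
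\end{enumerate}
In this case let $y_*=\inf_ky_k$, with $y_*=\infty$ if there are no poles. Then $y_*>0$, and every state free energy relaxes with every rate $\delta<y_*$ and with no rate $\delta>y_*$.
\end{theorem}

\begin{proof}
By Propositions \ref{prop:red} and \ref{prop:slow}, each of (i)--(iii) is equivalent to the exponential decay of $r$. By \eqref{rtheta} and Lemma \ref{lem:strip}, this means
\begin{equation}\label{star}
\N\ne\{0\}\quad\text{and}\quad1/\Theta\text{ is bounded in some strip }S_\delta .
\end{equation}

Assume \eqref{star}. Then $1/\Theta^\#$ continues $\Theta$ to a bounded holomorphic function in $\Im z>-\delta$. By Cauchy's estimate, $\Theta'$ is bounded on $\R$. If $z_j$ are the zeros of $\Theta$, logarithmic differentiation of its canonical factorization gives
\begin{equation}\label{deriv}
2\sum_j\frac{\Im z_j}{|\omega-z_j|^2}\le|\Theta'(\omega)|,\qquad\omega\in\R .
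\end{equation}
By \eqref{theta} and the definition of $\N$, multiplication by $G=\hat\lambda\bar\Theta$ preserves $\Ha^2_-$, so $G\in\Ha^\infty_-$. The function $G/\Theta^\#$ is of bounded type in the lower half-plane, is bounded in $-S_\delta$, and has boundary values $\hat\lambda$. It therefore continues $\hat\lambda$. Its poles are among the $\bar z_j$, so \eqref{deriv} gives (iv).

Assume (iv), and let $M$ be the supremum in \eqref{all}. All $y_k$ are positive, because $\hat\lambda$ is bounded for $\Im z\ge0$. Taking $\omega=x_k$ gives $y_k\ge1/M$, so $y_*>0$. Taking $\omega=0$ shows that the points $x_k+iy_k$ are the zeros of a Blaschke product $B$. For $0<y<\delta<y_*$,
\begin{equation}\label{blaschke}
\log\frac1{|B(x+iy)|^2}=\sum_k\log\Big(1+\frac{4yy_k}{(x-x_k)^2+(y_k-y)^2}\Big)\le\frac{4\delta M}{(1-\delta/y_*)^2}.
\end{equation}

The function $\hat\lambda B^\#$ is holomorphic and of bounded type in the lower half-plane. It is holomorphic across $\R$, so its canonical factorization has no singular mass at finite points. It is bounded on $\R$, so its outer factor is bounded. Hence $e^{-iaz}\hat\lambda B^\#\in\Ha^\infty_-$ for some $a\ge0$.

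With $\Theta_1=e^{iaz}B$, this says that $\bar\Theta_1\Ha^2_-\subset\widehat\N$. So $\N\ne\{0\}$ and $\Theta$ divides $\Theta_1$. In particular $|\Theta|\ge|\Theta_1|$ in the upper half-plane, and \eqref{blaschke} proves \eqref{star} for every $\delta<y_*$.

By Lemma \ref{lem:strip} and Proposition \ref{prop:slow}, every state free energy then relaxes with every rate $\delta<y_*$. Conversely, if one relaxes with rate $\delta$, then $\rho$ is holomorphic in $|\Im z|<\delta$ by Theorem \ref{thm:some}. So $\hat\lambda=2\rho-\hat\lambda^\#$ has no poles in $-S_\delta$, and $\delta\le y_*$.
\end{proof}

Condition (iv) holds, for example, for compactly supported kernels and for kernels with rational transform. For completely monotone kernels, both characterizations can be read from the relaxation spectrum.

\begin{corollary}
Let $\lambda(s)=\int e^{-as}\mu(\mathrm da)$, where $\mu\ne0$ is a positive measure on $(0,\infty)$ with $\int a^{-1}\mu(\mathrm da)<\infty$.
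\begin{enumerate}
\item[\rm(a)] $E_\psi$ decays exponentially for some state free energy if and only if the support of $\mu$ is bounded away from $0$.
\item[\rm(b)] $E_\psi$ decays exponentially for every state free energy if and only if $\lambda(s)=\sum_kc_ke^{-s/\tau_k}$, with $c_k>0$ and distinct $\tau_k>0$ such that $\sum_k\tau_k<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Corollary \ref{cor:convex}. For (b), observe that
\[
\hat\lambda(z)=\int\frac{\mu(\mathrm da)}{a-iz},\qquad z\notin-i[0,\infty).
\]
If $\hat\lambda$ is meromorphic in $\C$, Stieltjes inversion shows that $\mu$ vanishes on every open interval $I$ such that $-iI$ contains no pole. So $\mu$ consists of atoms at points $1/\tau_k$, and the poles are exactly the points $-i/\tau_k$. The supremum in \eqref{all} is attained at $\omega=0$ and equals $\sum_k\tau_k$.

Conversely, let $\sum_k\tau_k<\infty$. Then $\hat\lambda$ is meromorphic and \eqref{all} holds. Let $B$ be the Blaschke product with zeros $i/\tau_k$. The function $c_kB^\#(z)/(\tau_k^{-1}-iz)$ has norm $c_k\tau_k$ in $\Ha^\infty_-$, and $\sum_kc_k\tau_k=\|\lambda\|_{L^1}$. So $\hat\lambda B^\#\in\Ha^\infty_-$, and $\hat\lambda$ is of bounded type.
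\end{proof}

In particular, any continuous part in the relaxation spectrum, however small, destroys exponential stability in the norm of the minimum free energy.

\section{Viscoelastic bodies}\label{sec:body}

The beam enters Theorems \ref{thm:some} and \ref{thm:all} only through Proposition \ref{prop:red}. We now prove the corresponding statement for
\begin{equation}\label{body}
u_{tt}+Au+A\int_0^\infty\lambda(s)u_t(t-s)\dd s=0,
\end{equation}
where memory is the only source of dissipation. Here $A$ is a self-adjoint operator on a Hilbert space, with an orthonormal basis of eigenvectors and eigenvalues $\alpha_j^2$, where $\alpha_j\ge\alpha_1>0$. The components of $u$ solve the scalar Volterra equations
\[
\ddot u_j+\alpha_j(\alpha_ju_j+\lambda*v_j)=0,\qquad v_j=\alpha_j\dot u_j\quad(t>0),
\]
with given $u_j(0)$, $\dot u_j(0)$ and $v_j^0\in L^2_-$. The total energy is
\[
\mathcal E_\psi(t)=\sum_j\Big(\frac12|\dot u_j|^2+\frac12\alpha_j^2|u_j|^2+\psi(v_j^t)\Big).
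\]
For $A=-\Delta$ with Dirichlet conditions on a bounded domain, the last terms add up to the integral over the body of the free energy of the history of $\nabla u_t$.

\begin{theorem}
Let $\lambda\in W^{2,1}(\R^+)$, $\lambda'(0)<0$ and $\rho>0$ on $\R$. Then $\mathcal E_\psi$ decays exponentially if and only if $\psi$ relaxes exponentially. Consequently, for such kernels, Theorems \ref{thm:some} and \ref{thm:all} and their corollaries hold for \eqref{body}.
\end{theorem}

\begin{proof}
Two integrations by parts give $\omega^2\rho(\omega)\to-\lambda'(0)$ and $\hat\lambda(\omega)=O(1/|\omega|)$. Hence
\begin{equation}\label{regular}
\frac c{1+\omega^2}\le\rho(\omega)\le\frac C{1+\omega^2},\qquad|\hat\lambda(\omega)|^2\le C\rho(\omega).
\end{equation}

Let $\psi$ relax exponentially. We treat one component, drop the index, and obtain constants independent of $\alpha\ge\alpha_1$. Put $w=\alpha u$, $f=\lambda*v$, $\eta=v^0$, and
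\[
E_0=\tfrac12\big(|\dot u|^2+|w|^2\big),\qquad E=E_0+\psi(v^t).
\]
Then $\dot w=v$ and $\dot E_0=-\Re(f\bar v)$, so $E$ is non-increasing.

For $v_T=\one_{(0,T)}v$, this identity and the choice $g=v_T/2$ in \eqref{extreme} give
\[
W(v_T)+\Re\langle\Lambda\eta,v_T\rangle\le E_0(0),\qquad
-\tfrac12W(v_T)-\Re\langle\Lambda\eta,v_T\rangle\le2\psi(\eta).
\]
Thus $W(v_T)\le4E(0)$. Let $\dot p+p=v$, $p(0)=0$. The convolution of $v_T$ with $e^{-s}\one_{\R^+}$ has squared norm $\int_0^T|p|^2+\frac12|p(T)|^2$. So \eqref{regular} and \eqref{force} yield
\[
\sup_{t\ge0}|p(t)|^2+\int_0^\infty\big(|p|^2+|f|^2\big)\dd t\le CE(0).
\]
The functional $L=\alpha^{-1}\Re\big(\dot u\,\overline{(w-2p)}\big)$ satisfies $|L|\le CE(0)$ and
\[
\dot L=-2E_0-\Re(f\bar w)+2\Re\big((w+f+\alpha^{-1}\dot u)\bar p\big)\le-E_0+C\big(|f|^2+|p|^2\big).
\]
Therefore $\int_0^\infty E_0\le CE(0)$.

Choose $\tau$ with $r_\psi(\tau)\le\frac14$, and let $I=(t,t+\tau)$. Integration by parts gives
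\[
|\widehat{\one_Iv}(\omega)|\le|\omega|\,|\widehat{\one_Iw}(\omega)|+|w(t)|+|w(t+\tau)| .
\]
By \eqref{regular}, it follows that
\[
\psi(v^{t+\tau})\le\tfrac12\psi(v^t)+2W(\one_Iv)\le\tfrac12\psi(v^t)+C\Big(E_0(t)+E_0(t+\tau)+\int_IE_0\dd s\Big).
\]
Now \eqref{sum} gives $\int_0^\infty E\le CE(0)$. Hence $E$ decays exponentially, uniformly in $\alpha$, and we sum over the components.

For the converse it suffices to consider the first component. The forced equation $\ddot u+\alpha_1(w+f+h)=0$, with history $\eta$ and $h=-\Lambda\eta$, has the solution $u=0$, $v^t=T_t\eta$. The response to any $h$ on $I$, from zero data and zero history, satisfies $\sup_IE\le\alpha_1\int_I|h||\dot u|$. Hence $\sup_IE\le2\alpha_1^2\tau\int_I|h|^2$. With this bound, the second half of the proof of Proposition \ref{prop:red} applies unchanged.
\end{proof}

\end{document}
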